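\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[letterpaper,margin=1.2in]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\supp}{supp}

\title{Identification of Differentiated Products Demand\\ with Market-Specific Taste Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Standard demand models let markets differ through one unobserved number per good. I show that with micro data the market-level unobservable can be an entire distribution of tastes, to which prices may respond. The setting is a random utility model with $J\geq2$ goods, in which $J$ continuous consumer attributes shift utilities through an unknown index. The main restriction is that prices act on the distribution of utilities in the same way in all markets. Given regularity and nondegeneracy conditions, and either analytic choice probabilities (as in mixed logit models) or an index with full support, demand is identified market by market using only instruments for prices. The instruments must be complete, mean independent of the location of tastes, and independent of their shape. In models closed under the pooling of markets, the restriction on price effects is also necessary. When price enters through a random coefficient with finite moments of all orders, and prices are bounded away from zero and infinity, completeness can be replaced by one binary instrument that stochastically raises one price.
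\end{abstract}

\section{Introduction}

Models of differentiated products demand must allow markets to differ in ways the researcher cannot see. Since \citet{B94} and \citet{BLP}, these differences have been represented by one demand shock per good, which changes the good's appeal by the same amount for everyone in the market. But markets can differ in many other ways. A redesign may please some buyers and put off others. Households may sort across cities on tastes that no survey records. What the researcher calls a market may pool neighborhoods with different favorites. In each case the dispersion of tastes, and their correlation across goods, vary from one market to the next. These features determine markups, so prices will respond to them. Can the demand of a given market still be identified? How much unobserved variation across markets can be allowed, and what instruments does it call for?

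\citet{BH24} study identification from micro data, which record the attributes and choices of consumers within each market. They show that with $J$ goods, $J$ continuous consumer attributes and instruments for prices can identify a nonparametric demand system. They maintain that a $J$-vector describes everything unobserved about a market, and they flag this assumption as important.\footnote{References to details of that paper are to its April 2022 version.} It has a stark implication. Take two markets with the same prices and observed characteristics. If consumers with one value of the attributes have the same choice probabilities in both, then so do consumers with every other value. Micro data reveal a whole function in each market, yet the model lets that function vary in only $J$ directions.

This paper shows that micro data can support a far richer unobservable. I consider a random utility model with $J\geq2$ goods in which each market has its own joint distribution of tastes, unrestricted apart from regularity conditions. Prices may depend on all of it. What markets share is the unknown index through which consumer attributes shift utilities, and the way prices act. The latter restriction, \emph{common price effects}, holds when the price-related part of utility has the same distribution in all markets and is independent of the market-specific part, given consumer observables such as income. There are three main results.

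First, demand is identified market by market, at every price vector in the support, using only instruments for prices (Theorem \ref{thm main}). The completeness condition is the one used by Berry and Haile. Their exclusion restriction is supplemented by independence between the instruments and the shape of the taste distribution, a requirement that is vacuous when only its location varies. Thus passing from $J$ unobservables per market to infinitely many does not raise the number of instruments. The result also needs a verifiable nondegeneracy condition, and either analytic choice probabilities or an index with full support. In mixed logit models, an arbitrarily small open set of consumer attributes will do.

Second, this is as far as one can go without relying on the exact placement of market boundaries. Call a model closed under pooling if merging markets that differ only by conventional demand shocks yields another admissible market. For such models, under regularity conditions, market-specific demand is identified \emph{if and only if} price effects are common (Theorem \ref{thm necessary}). When they are not, identification can fail even with randomly assigned prices and a known index with full support.

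Third, in the usual case of a random coefficient on price, completeness can be dropped (Theorem \ref{thm binary}). Suppose the coefficient is independent of other tastes and has finite moments of all orders and a nonvanishing characteristic function. Suppose also that prices are bounded away from zero and infinity. Then one binary instrument that stochastically raises one price identifies the distribution of the coefficient and the taste distribution of each market, whatever the number of goods. Demand is then identified at all prices, observed or not.

The argument is short once it is set up in the right space. Utility maximization makes the Jacobian of demand with respect to the index symmetric, and across markets this pins down the index. Each market's micro data then reveal its distribution of utilities at its own prices. Common price effects make the log characteristic function of this distribution additive in a market term and a price term. One therefore has a separable instrumental variables problem at each frequency, always with the same regressors and instruments. The familiar regression of mean utility on price is the problem at frequency zero.

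To my knowledge, earlier nonparametric results for individual markets with endogenous prices pass the unobservables through a $J$-vector. This is so in \citet{BH10,BH14,BH24}, and in \citet{BCHL}, who allow shocks of any dimension provided they act through a $J$-dimensional index. \citet{Chen} restates the micro data model as a parallel trends condition and observes that predicting a market's counterfactuals requires them to be a function of its observables. Theorem \ref{thm necessary} characterizes that requirement in models closed under pooling. \citet{AGI} and \citet{FP} allow general unobservables but identify averages across markets. \citet{AI} study a parametric model with several unobserved characteristics, and \citet{Grig} estimates a logit version of the Berry--Haile model.

Several ingredients are borrowed. Symmetry of demand derivatives is used to identify utility indices by \citet{AR}. Recovering a distribution of utilities from choice probabilities is the idea behind special regressors \citep{Lewbel,BH10}, and \citet{FKRB} exploit the smoothness of the logit kernel to avoid large support. \citet{BS} use additivity of log characteristic functions in a difference-in-differences model, and \citet{CLP} instrument for group-level treatments when the outcome is a distribution. The convolution identity in Theorem \ref{thm necessary} resembles the cross relation of blind channel identification \citep{XLTK}.

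Section \ref{sec model} presents the model and section \ref{sec examples} gives examples. Section \ref{sec id} proves identification and its converse. Section \ref{sec discuss} treats a single instrument, market-specific coefficients on consumer attributes, and the role of analyticity. Section \ref{sec lessons} draws lessons for practice and section \ref{sec conclusion} concludes. An appendix proves one lemma from harmonic analysis.

\section{Model and Features of Interest}\label{sec model}

\subsection{Setup}

Consumer $i$ in market $t$ chooses one of $J\geq2$ goods or an outside option. The researcher observes the market's prices $P_t$, which lie in a closed set $\cP\subseteq\R^J$, its other characteristics $X_t$, and instruments $W_t$. She also observes each consumer's choice and attributes $(Y_{it},Z_{it})$, with $Z_{it}\in\R^J$. I condition on $X_t$ and $Y_{it}$ throughout and drop them from the notation. Every object below may depend on them, and $X_t$ need not be exogenous.

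The outside option yields utility zero. At prices $p$, the vector of utilities from the $J$ goods is
\begin{equation}\label{eq utility}
u_{it}(p)=g(Z_{it})+U_{it}(p),
\end{equation}
where $g$ is unknown and $U_{it}(p)\in\R^J$ is unobserved. Let $H_t(p)$ be the distribution of $U_{it}(p)$ among the consumers of market $t$. I call the map $p\mapsto H_t(p)$, taken to be weakly continuous, the market's \emph{type}. The type is the market-level unobservable, and it may be arbitrarily dependent with $P_t$.

For a distribution $H$ on $\R^J$ with a density and a finite mean, define
\[
V(\gamma;H)=\int\max\{0,\gamma_1+u_1,\dots,\gamma_J+u_J\}\,dH(u),\qquad \sigma(\gamma;H)=\nabla_\gamma V(\gamma;H).
\]
The function $V$ is convex, and $\sigma(\gamma;H)$ is the vector of choice probabilities at index value $\gamma$ \citep{McF}. The probability of the outside option is
\begin{equation}\label{eq cdf}
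1-\sum_{j=1}^J\sigma_j(\gamma;H)=H(\{u:u\leq-\gamma\}),
\end{equation}
so $\sigma(\cdot;H)$ determines $H$. I write $D$ for a Jacobian, $*$ for convolution, $\delta_\xi$ for a point mass, and $\widehat H(\omega)=\int e^{\ii\omega\cdot u}dH(u)$ for a characteristic function.

\subsection{Conditional Demand}

Following \citet{BH24}, the feature of interest is the \emph{conditional demand} of market $t$,
\[
\bar s(z,p;t)=\sigma(g(z);H_t(p)).
\]
It describes how that market responds to prices with everything else held fixed. It is the input to calculations of elasticities, diversion ratios, markups and merger effects. Micro data reveal it at one price vector only, through the function
\[
S_t(z)=\bar s(z,P_t;t).
\]

A \emph{structure} consists of $g$ and a joint distribution of $(H_t(\cdot),P_t,W_t)$. The observables are $(S_t,P_t,W_t)$. If two structures imply the same distribution of observables, they can be placed on one probability space so that their observables coincide almost surely: draw the observables, then draw each structure's type conditional on them. I call any such pair \emph{equivalent} and mark the second member with tildes. Conditional demand is \emph{identified} in a model if any two equivalent structures in the model give, in almost every market, the same $\bar s(z,p;t)$ for all $z$ and all $p\in\supp P_t$.

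\subsection{Core Assumptions}

\begin{assumption}[Index]\label{ass index}
Utilities are given by \eqref{eq utility}, and within each market the distribution of $U_{it}(p)$ does not depend on $Z_{it}$. In every market $Z_{it}$ ranges over the same open connected set $\cZ\subseteq\R^J$. The function $g:\cZ\to\R^J$ is continuously differentiable with nonsingular Jacobian.
\end{assumption}

No attribute needs to be exclusive to one good. The distribution of $Z_{it}$ may vary with the market's type in any way.

\begin{assumption}[Common Price Effects]\label{ass common}
There are nonrandom distributions $K(p)$, $p\in\cP$, such that in almost every market
\[
H_t(p)*K(p')=H_t(p')*K(p)\qquad\text{for all }p,p'\in\cP.
\]
\end{assumption}

The leading case is
\begin{equation}\label{eq additive}
U_{it}(p)=\xi_{it}+\mu_{it}(p),\qquad \xi_{it}\sim F_t,\qquad \mu_{it}(p)\sim K(p),
\end{equation}
with the two terms independent within each market. Then $H_t(p)=F_t*K(p)$. The term $\mu_{it}(p)$ can contain heterogeneous and nonlinear responses to prices, income effects, and any tastes correlated with them. The distribution $F_t$ is the demand shock. When every $F_t$ is a point mass, \eqref{eq additive} is the random utility version of the Berry--Haile model.

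\begin{assumption}[Coverage]\label{ass coverage}
Either (i) $g(\cZ)=\R^J$, or (ii) in almost every market, $\sigma(\cdot;H_t(p))$ is real analytic on $\R^J$ for every $p\in\cP$.
\end{assumption}

Section \ref{sec coverage} shows that this assumption cannot simply be dropped.

\subsection{Technical Conditions}

Call a distribution $H$ \emph{regular} if it has a density and a finite mean, $\sigma(\cdot;H)$ has a bounded continuous Jacobian, and the zeros of $\widehat H$ form a Lebesgue null set. The last property holds if $H$ has a finite exponential moment $\int e^{\epsilon\|u\|}dH$, since $\widehat H$ is then analytic. It also holds if $H$ is infinitely divisible, and it is preserved by convolution. The convolution of a regular distribution with any distribution that has a finite mean and this last property is regular.

\begin{assumption}[Technical Conditions]\label{ass tech}
(i) In almost every market, $H_t(p)$ is regular for all $p\in\cP$. (ii) Each $K(p)$ has a finite mean and a characteristic function $\widehat K(\cdot;p)$ without zeros, and
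\[
\Lambda(\omega,p)=\nabla_\omega\widehat K(\omega;p)\big/\widehat K(\omega;p)
\]
is continuous on $\R^J\times\cP$. (iii) $E\|\Lambda(\omega,P_t)\|<\infty$ for every $\omega$.
\end{assumption}

Part (iii) follows from part (ii) when prices are bounded.

\subsection{Normalization}\label{sec normal}

For $c>0$ and $b\in\R^J$, replacing $g$ by $cg+b$ and $U_{it}(p)$ by $cU_{it}(p)-b$ multiplies all utilities by $c$. This leaves conditional demand unchanged and, with $K$ rescaled, preserves every assumption in the paper. Statements that $g$ or a distribution of tastes is identified are understood up to this transformation.

\section{Examples}\label{sec examples}

Consider the random coefficients specification
\[
u_{ijt}=g_j(z_{it})+x_{jt}\beta_{it}+\sum_{k=1}^{L}\xi^{(k)}_{jt}\nu^{(k)}_{it}-\alpha_{it}p_{jt}+\epsilon_{ijt}-\epsilon_{i0t},
\]
where the $\epsilon_{ijt}$ are type-1 extreme value, independent of each other and of the other terms. Conventional models \citep[e.g.,][]{BLP04} set $L=1$ and $\nu_{it}\equiv1$, and give $\beta_{it}$ the same distribution in every market. Here there may be any number $L$ of unobserved characteristics, valued differently by different consumers. The joint distribution of $(\beta_{it},\nu_{it})$ may be specific to the market, and so may the scale of $\epsilon_{it}$. It suffices that $(\beta_{it},\nu_{it})$ has a finite exponential moment in each market.

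Suppose $\alpha_{it}$ is independent of the other terms and is normal or lognormal, with parameters that depend on income $Y_{it}$ but not on the market. Then \eqref{eq additive} holds with $\mu_{it}(p)=-\alpha_{it}p$. Both families are infinitely divisible \citep{Thorin}, so $\widehat K$ has no zeros. The characteristic function of the extreme value differences is a product of gamma functions and has no zeros either. Finally, with the scale set to one, each choice probability is an average over $v$ of
\[
\frac{e^{\gamma_j+v_j}}{1+\sum_ke^{\gamma_k+v_k}}.
\]
For every real $v$, this ratio is holomorphic and bounded by $2$ on the set where $|\mathrm{Im}\,\gamma_k|<\pi/3$ for all $k$. Any average is therefore analytic, with bounded derivatives on $\R^J$. With bounded prices, Assumptions \ref{ass common}--\ref{ass tech} hold, however small $\cZ$ is.

A second example concerns market definition. Suppose the conventional model is right for each neighborhood, with shock vector $\xi$. The researcher observes cities, within which prices and the distribution of $Z_{it}$ are uniform. A city then satisfies \eqref{eq additive}, with $F_t$ the distribution of $\xi$ across its neighborhoods. In general it does not satisfy the conventional model.

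\section{Identification}\label{sec id}

Section \ref{sec lemmas} recovers the index and each market's distribution of utilities at its own prices. Section \ref{sec demand} uses instruments to move that distribution to other prices. Section \ref{sec necessary} proves the converse.

\subsection{Key Lemmas}\label{sec lemmas}

The Jacobian $D\sigma(\gamma;H)$ is the Hessian of a convex function, so it is symmetric and positive semidefinite. The first lemma says that this symmetry fixes the coordinates of the index, whatever the distribution of tastes.

\begin{lemma}\label{lem rigid}
Let $H$ be regular and let $M$ be a $J\times J$ matrix. If $D\sigma(\gamma;H)M$ is symmetric for all $\gamma\in\R^J$, then $M$ is a multiple of the identity. If $\sigma(\cdot;H)$ is analytic, symmetry on a nonempty open set suffices.
\end{lemma}

\begin{proof}
In the analytic case, symmetry on an open set extends to $\R^J$. Let $e_0=0$, let $e_1,\dots,e_J$ be the unit vectors, and let $v(\gamma)=\max_{0\leq j\leq J}e_j\cdot\gamma$. The difference $V(\cdot;H)-v$ is bounded, because $H$ has a finite mean, and $v$ is positively homogeneous. Hence $V_n(\gamma)=V(n\gamma;H)/n$ converges uniformly to $v$. Each $(\nabla^2V_n)M$ is symmetric, so $(\nabla^2v)M$ is symmetric in the sense of distributions.

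Take $j\neq k$ in $\{0,\dots,J\}$ and let $d=e_j-e_k$. Near a point at which exactly $j$ and $k$ attain the maximum, $v(\gamma)=e_k\cdot\gamma+\max\{0,d\cdot\gamma\}$. There $\nabla^2v$ is $dd^\top$ times a nonzero measure. So $dd^\top M=d(M^\top d)^\top$ is symmetric, which makes $M^\top d$ a multiple of $d$. The pairs with $k=0$ show that $M$ is diagonal. The remaining pairs show that its diagonal entries are equal.
\end{proof}

For $z\in\cZ$, define the linear space
\[
\cN(z)=\{N\in\R^{J\times J}:\ DS_t(z)N\text{ is symmetric almost surely}\}.
\]
Because $DS_t(z)=D\sigma(g(z);H_t(P_t))\,Dg(z)$, this space contains $Dg(z)^{-1}$.

\begin{assumption}[Nondegeneracy]\label{ass nondeg}
$\cN(z)$ has dimension one for a dense set of $z\in\cZ$.
\end{assumption}

This is a condition on the distribution of observables, so it can be verified. It asks that markets differ enough. The next lemma shows that variation in conventional demand shocks is enough, which is also the kind of variation required by \citet{BH24}. The support of $S_t$ refers to locally uniform convergence of functions and their first derivatives.

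\begin{lemma}\label{lem nondeg}
Let Assumptions \ref{ass index} and \ref{ass tech}(i) hold. Suppose that, for some regular $H$ and some $O\subseteq\R^J$, the support of $S_t$ contains $\sigma(g(\cdot)+\xi;H)$ for all $\xi\in O$. If $O=\R^J$, or if $O$ is nonempty and open and $\sigma(\cdot;H)$ is analytic, then Assumption \ref{ass nondeg} holds.
\end{lemma}

\begin{proof}
Fix $z$ and $N\in\cN(z)$. The set of functions $S$ with $DS(z)N$ symmetric is closed and has probability one, so it contains the support. Thus $D\sigma(g(z)+\xi;H)Dg(z)N$ is symmetric for all $\xi\in O$. By Lemma \ref{lem rigid}, $N$ is a multiple of $Dg(z)^{-1}$.
\end{proof}

\begin{lemma}\label{lem own}
Under Assumptions \ref{ass index}, \ref{ass coverage}, \ref{ass tech}(i) and \ref{ass nondeg}, the index $g$ is identified, and so is $H_t(P_t)$ in almost every market.
\end{lemma}

\begin{proof}
Take two equivalent structures. Both $Dg(z)^{-1}$ and $D\tilde g(z)^{-1}$ belong to $\cN(z)$. So $D\tilde g(z)=c(z)Dg(z)$ for a scalar $c(z)\neq0$, first on a dense set and then, by continuity, on $\cZ$. Near any point, $\phi=\tilde g\circ g^{-1}$ is defined on a box and has Jacobian $cI$. Hence $\phi_j$ depends only on $\gamma_j$, and $c=\phi_1'(\gamma_1)=\phi_2'(\gamma_2)$. This makes $c$ locally constant. Since $\cZ$ is connected, $\tilde g=cg+b$ for constants $c$ and $b$.

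At a point where $\cN(z)$ has dimension one, $DS_t(z)\neq0$ with positive probability. Both $DS_t(z)Dg(z)^{-1}$ and $c^{-1}DS_t(z)Dg(z)^{-1}$ are positive semidefinite, so $c>0$. By section \ref{sec normal}, we may therefore take $\tilde g=g$.

Now $\sigma(\cdot;H_t(P_t))$ and $\sigma(\cdot;\tilde H_t(P_t))$ agree on the open set $g(\cZ)$. If this set is not $\R^J$, both structures satisfy Assumption \ref{ass coverage}(ii). In either case the two functions agree on $\R^J$, and \eqref{eq cdf} gives $H_t(P_t)=\tilde H_t(P_t)$.
\end{proof}

\subsection{Identification of Conditional Demand}\label{sec demand}

Fix $p^0\in\supp P_t$. Let $m_t$ be the mean of $H_t(p^0)$, and let $H_t^\circ$ be $H_t(p^0)$ shifted to have mean zero. I refer to these as the \emph{location} and the \emph{shape} of tastes in market $t$.

\begin{assumption}[Exclusion]\label{ass excl}
(i) $E\|m_t\|<\infty$ and $E[m_t|W_t]=E[m_t]$ almost surely. (ii) $H_t^\circ$ is independent of $W_t$.
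\end{assumption}

\begin{assumption}[Completeness]\label{ass complete}
For integrable $\Psi(P_t)$, $E[\Psi(P_t)|W_t]=0$ almost surely implies $\Psi(P_t)=0$ almost surely.
\end{assumption}

Assumptions \ref{ass common} and \ref{ass tech} give
\begin{equation}\label{eq transfer}
\widehat H_t(\omega;p)=\widehat H_t(\omega;p')\,\frac{\widehat K(\omega;p)}{\widehat K(\omega;p')}.
\end{equation}
A change of $p^0$ therefore alters $m_t$ by a constant and $\widehat{H^\circ_t}$ by a nonrandom factor, so the choice of $p^0$ does not matter. When the $F_t$ in \eqref{eq additive} are point masses, the shape is nonrandom. Assumptions \ref{ass excl} and \ref{ass complete} then reduce to the conditions of \citet{NP} that are used by \citet{BH24}.

Set $p=P_t$ and $p'=p^0$ in \eqref{eq transfer}, and take the logarithmic gradient. Wherever $\widehat H_t(\omega;P_t)\neq0$,
\begin{equation}\label{eq regression}
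\frac{\nabla_\omega\widehat H_t(\omega;P_t)}{\widehat H_t(\omega;P_t)}
=\Lambda(\omega,P_t)-\Lambda(\omega,p^0)+\ii\, m_t+A_t(\omega),
\end{equation}
where $A_t=\nabla\widehat{H_t^\circ}/\widehat{H_t^\circ}$. Lemma \ref{lem own} identifies the left side. For each $\omega$, then, \eqref{eq regression} is a regression on prices whose error is $\ii m_t+A_t(\omega)$. At $\omega=0$ it is the regression of mean utility on prices.

One difficulty remains. Since $\widehat{H_t^\circ}$ may come close to zero, the error need not have a mean. The next proof avoids this by using only the difference between two candidate errors, an idea found in \citet{Simons}.

\begin{lemma}\label{lem moment}
Take two equivalent structures satisfying Assumptions \ref{ass common}, \ref{ass tech} and \ref{ass excl}, with $H_t(P_t)=\tilde H_t(P_t)$ almost surely. For almost every $\omega\in\R^J$,
\[
E\big[\Lambda(\omega,P_t)-\tilde\Lambda(\omega,P_t)\,\big|\,W_t\big]\quad\text{is almost surely constant.}
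\]
\end{lemma}

\begin{proof}
In almost every market the zeros of $\widehat H_t(\cdot;P_t)$ form a null set. By Fubini's theorem, for almost every $\omega$ we have $\widehat H_t(\omega;P_t)\neq0$ almost surely. Fix such an $\omega$. Equation \eqref{eq regression} holds for both structures with the same left side. So, for a constant vector $\kappa$,
\begin{equation}\label{eq difference}
\tilde A_t(\omega)-A_t(\omega)=\Lambda(\omega,P_t)-\tilde\Lambda(\omega,P_t)+\ii(m_t-\tilde m_t)+\kappa .
\end{equation}
The right side is integrable.

Let $a$ be the real or imaginary part of one coordinate of $A_t(\omega)$, and let $\tilde a$ be its counterpart. Each is independent of $W_t$ by Assumption \ref{ass excl}(ii). With $T_n(x)=\max\{-n,\min\{x,n\}\}$, it follows that $E[T_n(\tilde a)-T_n(a)|W_t]$ is constant for every $n$. The difference $T_n(\tilde a)-T_n(a)$ converges to $\tilde a-a$ and is dominated by $|\tilde a-a|$. So $E[\tilde a-a|W_t]$ is constant. Now take conditional expectations in \eqref{eq difference} and use Assumption \ref{ass excl}(i).
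\end{proof}

\begin{theorem}\label{thm main}
Under Assumptions \ref{ass index}--\ref{ass complete}, conditional demand is identified. So are $g$ and, in almost every market, $H_t(p)$ for all $p\in\supp P_t$.
\end{theorem}

\begin{proof}
Take two equivalent structures. By Lemma \ref{lem own} we may suppose $\tilde g=g$ and $\tilde H_t(P_t)=H_t(P_t)$. By Lemma \ref{lem moment} and completeness, $\Lambda(\omega,P_t)-\tilde\Lambda(\omega,P_t)$ is almost surely constant for almost every $\omega$. Continuity, first in $p$ and then in $\omega$, gives
\begin{equation}\label{eq lambda}
\Lambda(\omega,p)-\Lambda(\omega,p')=\tilde\Lambda(\omega,p)-\tilde\Lambda(\omega,p')
\end{equation}
for all $\omega\in\R^J$ and all $p,p'\in\supp P_t$. Since $\widehat K(\cdot;p)$ has no zeros and equals one at the origin, \eqref{eq transfer} can be written as
\[
\widehat H_t(\omega;p)=\widehat H_t(\omega;P_t)\exp\left(\int_0^1\omega\cdot\big[\Lambda(\tau\omega,p)-\Lambda(\tau\omega,P_t)\big]\,d\tau\right).
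\]
By \eqref{eq lambda}, the right side is the same in both structures for all $p\in\supp P_t$. Hence so are $H_t(p)$ and $\bar s(\cdot,p;t)$.
\end{proof}

The proof does not separate $F_t$ from $K(p)$ in \eqref{eq additive}. In general they cannot be separated, since a factor common to all markets and prices could be assigned to either. Demand depends only on their convolution. Nor does the proof compare two markets that have the same unobservables. This is why it reaches all prices in the support, including those that firms would never set in a market of the given type.

\subsection{Necessity of Common Price Effects}\label{sec necessary}

Could some other restriction do the work of Assumption \ref{ass common}? Let $\cM$ be a set of types. Say that $\cM$ is \emph{closed under pooling} if it contains the type $p\mapsto R*H(p)$ whenever $H\in\cM$ and $R$ is a distribution on $\R^J$ with a finite mean and with $\widehat R\neq0$ almost everywhere. This type arises by giving copies of the market $H$ different conventional shocks $\xi$ and merging them in proportions $R$. A model that admits such shocks but is not closed under pooling can be made false by a coarser definition of markets.

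\begin{theorem}\label{thm necessary}
Let $\cP$ be compact. Let $\cM$ be closed under pooling, with $H(p)$ regular for all $H\in\cM$ and $p\in\cP$, and suppose some $K\in\cM$ satisfies Assumption \ref{ass tech}(ii). Consider the model consisting of all structures with types in $\cM$ that satisfy Assumptions \ref{ass index}, \ref{ass coverage} and \ref{ass nondeg}--\ref{ass complete}. The following are equivalent.
\begin{itemize}
\item[(a)] Conditional demand is identified in this model.
\item[(b)] Any two types in $\cM$ that agree at one price vector agree at all price vectors.
\item[(c)] $H^1(p)*H^2(p')=H^1(p')*H^2(p)$ for all $H^1,H^2\in\cM$ and $p,p'\in\cP$.
\end{itemize}
If (b) fails, identification fails even when $g$ is known, $g(\cZ)=\R^J$, and prices are randomly assigned.
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Suppose $H^a,H^b\in\cM$ agree at $p$ but not at $p'$. Let $\cZ=\R^J$ and $g(z)=z$. Draw three independent variables: $P_t$ uniform on $\{p,p'\}$, a label $L_t$ uniform on $\{a,b\}$, and $\Xi_t\sim N(0,I)$. Set $W_t=P_t$ and $H_t=\delta_{\Xi_t}*H^{L_t}$, which lies in $\cM$. Assumptions \ref{ass index}, \ref{ass coverage}, \ref{ass excl} and \ref{ass complete} are immediate, and Lemma \ref{lem nondeg} gives Assumption \ref{ass nondeg}.

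Form a second structure by switching the label in exactly those markets where $P_t=p$. The joint distribution of price, label and shock is unchanged, so this structure is also in the model. The observables are unchanged too, since $H^a(p)=H^b(p)$. But by \eqref{eq cdf}, the two structures disagree about demand at $p'$ in every market where $P_t=p$. This also proves the last claim.

(b)$\Rightarrow$(c). Fix $H^1$, $H^2$ and $p$. Pool the first type using $R=H^2(p)$, and the second using $R=H^1(p)$. The resulting types,
\[
q\mapsto H^2(p)*H^1(q)\qquad\text{and}\qquad q\mapsto H^1(p)*H^2(q),
\]
belong to $\cM$ and agree at $q=p$. By (b) they agree at $q=p'$.

(c)$\Rightarrow$(a). Taking $H^2=K$ gives Assumption \ref{ass common}. Assumption \ref{ass tech} holds because $\cP$ is compact. Apply Theorem \ref{thm main}.
\end{proof}

Condition (b) is the least one could ask for. It says that an observer who knew the model, and knew a market's distribution of utilities at one price, could predict it at another. Under pooling, this minimal requirement already forces common price effects. Theorem \ref{thm main} then delivers identification without advance knowledge of $\cM$ or $K$, and with endogenous prices.

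\section{Discussion}\label{sec discuss}

\subsection{What About a Single Instrument?}

Completeness is demanding when there are many prices. It is used in Theorem \ref{thm main} because $K(p)$ can depend on $p$ in any way. Most applications assume more.

\begin{assumption}[Random Price Coefficient]\label{ass alpha}
$U_{it}(p)=\xi_{it}-\alpha_{it}p$. In each market, $\xi_{it}$ has a regular distribution $F_t$ and is independent of the scalar $\alpha_{it}$. The distribution $G$ of $\alpha_{it}$ is the same in all markets, has finite moments of all orders, and has a characteristic function without zeros.
\end{assumption}

\begin{assumption}[Binary Instrument]\label{ass binary}
$W_t$ takes the values $0$ and $1$, each with positive probability, and $\supp P_t$ is a compact subset of $(0,\infty)^J$. For some good $j$, the distributions of $P_{jt}$ given $W_t=1$ and $W_t=0$ are distinct, and the former first-order stochastically dominates the latter.
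\end{assumption}

\begin{theorem}\label{thm binary}
Under Assumptions \ref{ass index}, \ref{ass coverage}, \ref{ass nondeg}, \ref{ass excl}, \ref{ass alpha} and \ref{ass binary}, $g$ and $G$ are identified, and so is $F_t$ in almost every market. Hence $\bar s(z,p;t)$ is identified in almost every market for all $z\in\cZ$ and all $p\in\R^J$.
\end{theorem}

\begin{proof}
Let $\psi(\tau)=E[e^{-\ii\tau\alpha_{it}}]$. Assumptions \ref{ass common} and \ref{ass tech} hold with $\widehat K(\omega;p)=\psi(\omega\cdot p)$. Take two equivalent structures, normalized as in Lemma \ref{lem own}, and define the infinitely differentiable function
\[
\ell=\psi'/\psi-\tilde\psi'/\tilde\psi .
\]
Then $\Lambda(\omega,p)-\tilde\Lambda(\omega,p)=p\,\ell(\omega\cdot p)$. By Lemma \ref{lem moment}, $E[P_t\,\ell(\omega\cdot P_t)|W_t=w]$ is the same for $w=0$ and $w=1$ at almost every $\omega$. By continuity and boundedness of prices, this holds at every $\omega$. Let $\nu$ be the distribution of $P_{jt}$ given $W_t=1$ minus that given $W_t=0$. Taking $\omega=\tau e_j$ and the $j$th coordinate,
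\begin{equation}\label{eq dilation}
\int x\,\ell(\tau x)\,d\nu(x)=0\qquad\text{for all }\tau\in\R.
\end{equation}

Differentiating $r\geq0$ times at $\tau=0$ gives $\ell^{(r)}(0)\int x^{r+1}d\nu(x)=0$. The integral is strictly positive by Assumption \ref{ass binary}. So all derivatives of $\ell$ vanish at zero, which says that $G$ and $\tilde G$ have the same moments. This is not yet enough, since distributions such as the lognormal are not determined by their moments.

Let $f(y)=e^y\ell(e^y)$. By Taylor's theorem, $f(y)=O(e^{ny})$ as $y\to-\infty$, for every $n$. By \eqref{eq dilation}, $f*\rho=0$, where $\rho$ is the image of $\nu$ under $x\mapsto-\log x$. The measure $\rho$ is nonzero and has compact support. Lemma \ref{lem periodic} in the appendix gives $f=0$. Thus $\psi/\tilde\psi=1$ on $[0,\infty)$, and by conjugation on $\R$. So $G=\tilde G$. Finally,
\[
\widehat F_t(\omega)=\widehat H_t(\omega;P_t)\big/\psi(\omega\cdot P_t)
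\]
is the same in both structures.
\end{proof}

Theorem \ref{thm binary} identifies each market's whole distribution of preferences. When $\alpha_{it}>0$, it therefore identifies the distribution of compensating variation from any price change in that market.

\subsection{What About a Market-Specific Index?}

Consumer attributes might also affect tastes differently in different markets, for example by shifting the value placed on unobserved characteristics. This can be allowed when the index is linear, as it usually is in practice. Suppose that in Assumption \ref{ass index} we replace $g(z)$ by $B_tz$, where $B_t$ is an unobserved nonsingular matrix. Suppose its $(1,1)$ entry is the same nonzero constant in all markets, which ties together their scales of utility. No restriction is placed on the dependence between $B_t$ and $(H_t,P_t,W_t)$. Assumption \ref{ass coverage}(i) now reads $\cZ=\R^J$.

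\begin{proposition}\label{prop linear}
With this change, Theorems \ref{thm main} and \ref{thm binary} hold without Assumption \ref{ass nondeg}, and $B_t$ is identified in place of $g$.
\end{proposition}

\begin{proof}
Take two equivalent structures. In almost every market, for all $z\in\cZ$,
\[
D\sigma(\tilde B_tz;\tilde H_t(P_t))=DS_t(z)\tilde B_t^{-1}=D\sigma(B_tz;H_t(P_t))\,B_t\tilde B_t^{-1}.
\]
The left side is symmetric. Lemma \ref{lem rigid} and Assumption \ref{ass coverage} give $\tilde B_t=c_tB_t$ for a scalar $c_t$. Comparing $(1,1)$ entries shows that $c_t$ is a constant $c$. Both Jacobians of $\sigma$ are positive semidefinite. They cannot vanish for all $z\in\cZ$, since $\sigma$ would then be constant on $\R^J$. So $c>0$, and we may normalize it to one. The last paragraph of the proof of Lemma \ref{lem own} now gives $H_t(P_t)=\tilde H_t(P_t)$. The proofs of the two theorems use nothing else about the index.
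\end{proof}

\subsection{Is Coverage Needed?}\label{sec coverage}

\citet{BH24} need neither full support nor analyticity. With market-specific taste distributions, some such condition is needed. A price change can move consumers across the purchase margin from parts of the taste distribution that bounded variation in $Z_{it}$ does not reveal.

\begin{proposition}\label{prop coverage}
Let $\cZ$ be bounded and let $g(z)=z$. There are equivalent structures that satisfy Assumptions \ref{ass index}, \ref{ass common} and \ref{ass tech}--\ref{ass complete}, share the same $K$, and have randomly assigned prices, but that differ in conditional demand in half of all markets.
\end{proposition}

\begin{proof}
Let $U_{it}(q)=\xi_{it}-\alpha_{it}q$, where $\alpha_{it}$ equals $1$ with probability $2/3$ and $2$ otherwise. Its characteristic function has no zeros. Fix $p\in(0,\infty)^J$, let $p'=2p$, and choose $\zeta\in\mathbb{C}^J$ with $e^{-\zeta\cdot p}=-2$. Let $h$ be smooth with compact support and equal to $\mathrm{Re}\,e^{\zeta\cdot\gamma}$ on a large ball. Writing distributions as distribution functions, let $F^a$ be $N(0,I)$ and let
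\[
F^b(u)=F^a(u)-\epsilon\sum_{j}(\partial_jh)(-u).
\]
For small $\epsilon>0$ this is a regular distribution, since its density is a small, smooth, compactly supported perturbation of the normal density. From $V(\gamma;F)=\int_0^\infty[1-F(\tau\mathbf 1-\gamma)]\,d\tau$ we obtain $V(\cdot;F^b)=V(\cdot;F^a)+\epsilon h$.

Let $H^a$ and $H^b$ be the corresponding types. If the ball is large enough, then for $q\in\{p,p'\}$ and $\gamma$ within distance two of $\cZ$,
\[
V(\gamma;H^b(q))-V(\gamma;H^a(q))=\epsilon\,\mathrm{Re}\left[e^{\zeta\cdot\gamma}\left(\tfrac23e^{-\zeta\cdot q}+\tfrac13e^{-2\zeta\cdot q}\right)\right].
\]
This is zero at $q=p$. At $q=p'$ it is $8\epsilon\,\mathrm{Re}\,e^{\zeta\cdot\gamma}$, which is not constant on any open set. Now repeat the label switch in the proof of Theorem \ref{thm necessary}, with $\Xi_t$ uniform on the unit ball. Assumption \ref{ass nondeg} follows from Lemma \ref{lem nondeg}, because $\sigma(\cdot;H^a(p))$ is analytic.
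\end{proof}

\section{Lessons for Applied Work}\label{sec lessons}

\subsection{A Second Benefit of Micro Data}

In the conventional model, a market's prices, shares and observed characteristics (including its demographics) determine its elasticities. Here, two markets that agree in all these respects can have different elasticities, and their micro data tell them apart. So micro data do more than reduce the need for instruments. They let each market's substitution patterns be learned largely from its own consumers, with other markets supplying only the index and the effect of prices. To exploit this, one needs rich micro data within markets. Moments averaged over all markets discard the relevant variation.

\subsection{Instruments Matter Beyond the Mean}

Under Assumption \ref{ass alpha}, and with finite variances, the utilities from good $j$ within market $t$ satisfy
\begin{align*}
\mathrm{mean}_t\big(U_{ijt}(P_t)\big)&=\mathrm{mean}_t(\xi_{ijt})-E[\alpha_{it}]\,P_{jt},\\
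\mathrm{var}_t\big(U_{ijt}(P_t)\big)&=\mathrm{var}_t(\xi_{ijt})+\mathrm{Var}(\alpha_{it})\,P_{jt}^2 .
\end{align*}
Lemma \ref{lem own} identifies both left sides. Applied work recognizes that the first equation needs an instrument. The conventional model treats $\mathrm{var}_t(\xi_{ijt})$ as constant, so the second appears to need none. But firms may well charge more where tastes are more dispersed. If $\mathrm{var}_t(\xi_{ijt})$ is positively correlated with $P_{jt}^2$, least squares applied to the second equation overstates the heterogeneity in price sensitivity. Product-by-market fixed effects in utility do not remove this problem.

The remedy is to use the price instruments in both equations. Cost shifters are natural candidates. Instruments based on market demographics call for more care, since they must now be unrelated to the shape of tastes as well as to their location.

\subsection{What Does Not Follow}

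These results do not contain those of \citet{BH24}, who assume neither utility maximization nor Assumption \ref{ass coverage}, and who cover a single good and continuous demand. I retain their requirement of $J$ continuous consumer attributes. I identify the effects of prices, and not those of $X_t$.

The model does not allow unobserved differences across markets in the distribution of price sensitivity. Theorem \ref{thm necessary} shows that under pooling this limit cannot be avoided if the goal is the demand of individual markets. It does not rule out identification of averages across markets.

Finally, the arguments rely on deconvolution and, when $g(\cZ)$ is not $\R^J$, on analytic continuation. Both can be severely ill posed. The theorems show what the data determine in principle and say nothing about precision in a given sample.

\section{Conclusion}\label{sec conclusion}

A single shock per good has been the standard description of unobserved market conditions for three decades. In a random utility model with micro data, and under the conditions given here, it can be replaced by a market-specific distribution of tastes while still using only instruments for prices. The essential restriction is that prices act in the same way in every market. Among regular models that survive the pooling of markets, that restriction marks exactly where identification of market-specific demand ends.

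\appendix
\section{A Lemma on Convolution Equations}

The following fact belongs to the theory of mean-periodic functions \citep{Kahane}. I include a proof, which uses three classical results.
\begin{itemize}
\item[(i)] If the quotient of two entire functions of exponential type is entire, it has exponential type \citep[Chapter I]{Levin}.
\item[(ii)] An entire function of exponential type that is square integrable on $\R$ is the Fourier transform of a function with compact support (Paley--Wiener).
\item[(iii)] For nonzero compactly supported measures on $\R$, the minimum of the support of their convolution is the sum of the minima of their supports \citep[Theorem 4.3.3]{Horm}.
\end{itemize}

\begin{lemma}\label{lem periodic}
Let $f:\R\to\mathbb{C}$ be continuous, with $f(y)=O(e^{ny})$ as $y\to-\infty$ for every $n$. Let $\rho$ be a nonzero finite signed measure with compact support. If $f*\rho=0$, then $f=0$.
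\end{lemma}

\begin{proof}
Let $f_-=f\,1_{(-\infty,0]}$ and $h=f_-*\rho=-(f-f_-)*\rho$. The first expression for $h$ vanishes far to the right and the second far to the left, so $h$ has compact support. The decay of $f$ makes $\widehat{f_-}$ entire, and $\widehat{f_-}\,\widehat\rho=\widehat h$ on $\mathbb{C}$. Both $\widehat\rho$ and $\widehat h$ have exponential type, and $\widehat\rho$ is not identically zero. By (i), $\widehat{f_-}$ has exponential type. It is square integrable on $\R$ by Plancherel's theorem. By (ii), $f$ vanishes on a left half-line.

Suppose $f\neq0$. Let $a=\min\supp f$, $b=\min\supp\rho$ and $f_1=f\,1_{[a,a+1]}$. By (iii), $a+b$ belongs to the support of $f_1*\rho$. But $f_1*\rho=f*\rho=0$ on $(-\infty,a+b+1)$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Allen and Rehbeck(2019)]{AR} Allen, R., and J. Rehbeck (2019): ``Identification with Additively Separable Heterogeneity,'' \emph{Econometrica}, 87, 1021--1054.

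\bibitem[Angrist et~al.(2000)]{AGI} Angrist, J., K. Graddy, and G. Imbens (2000): ``The Interpretation of Instrumental Variables Estimators in Simultaneous Equations Models with an Application to the Demand for Fish,'' \emph{Review of Economic Studies}, 67, 499--527.

\bibitem[Athey and Imbens(2007)]{AI} Athey, S., and G. Imbens (2007): ``Discrete Choice Models with Multiple Unobserved Choice Characteristics,'' \emph{International Economic Review}, 48, 1159--1192.

\bibitem[Berry(1994)]{B94} Berry, S. (1994): ``Estimating Discrete-Choice Models of Product Differentiation,'' \emph{RAND Journal of Economics}, 25, 242--262.

\bibitem[Berry and Haile(2010)]{BH10} Berry, S., and P. Haile (2010): ``Nonparametric Identification of Multinomial Choice Demand Models with Heterogeneous Consumers,'' Cowles Foundation Discussion Paper 1718.

\bibitem[Berry and Haile(2014)]{BH14} Berry, S., and P. Haile (2014): ``Identification in Differentiated Products Markets Using Market Level Data,'' \emph{Econometrica}, 82, 1749--1797.

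\bibitem[Berry and Haile(2024)]{BH24} Berry, S., and P. Haile (2024): ``Nonparametric Identification of Differentiated Products Demand Using Micro Data,'' \emph{Econometrica}, 92, 1135--1162. April 2022 version: arXiv:2204.06637.

\bibitem[Berry et~al.(1995)]{BLP} Berry, S., J. Levinsohn, and A. Pakes (1995): ``Automobile Prices in Market Equilibrium,'' \emph{Econometrica}, 63, 841--890.

\bibitem[Berry et~al.(2004)]{BLP04} Berry, S., J. Levinsohn, and A. Pakes (2004): ``Differentiated Products Demand Systems from a Combination of Micro and Macro Data: The New Car Market,'' \emph{Journal of Political Economy}, 112, 68--105.

\bibitem[Bonhomme and Sauder(2011)]{BS} Bonhomme, S., and U. Sauder (2011): ``Recovering Distributions in Difference-in-Differences Models: A Comparison of Selective and Comprehensive Schooling,'' \emph{Review of Economics and Statistics}, 93, 479--494.

\bibitem[Borusyak et~al.(2026)]{BCHL} Borusyak, K., J. Chen, P. Hull, and L. Lei (2026): ``Nonparametric Identification of Demand without Exogenous Product Characteristics,'' arXiv:2512.23211.

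\bibitem[Chen(2025)]{Chen} Chen, J. (2025): ``Reinterpreting Demand Estimation,'' arXiv:2503.23524.

\bibitem[Chetverikov et~al.(2016)]{CLP} Chetverikov, D., B. Larsen, and C. Palmer (2016): ``IV Quantile Regression for Group-Level Treatments, with an Application to the Distributional Effects of Trade,'' \emph{Econometrica}, 84, 809--833.

\bibitem[Fox et~al.(2012)]{FKRB} Fox, J., K. Kim, S. Ryan, and P. Bajari (2012): ``The Random Coefficients Logit Model Is Identified,'' \emph{Journal of Econometrics}, 166, 204--212.

\bibitem[Fuertes-Pina(2026)]{FP} Fuertes-Pina, J. (2026): ``Nonparametric Identification and Estimation of Demand Price Elasticities under Endogeneity,'' arXiv:2612.32651.

\bibitem[Grigorian(2026)]{Grig} Grigorian, R. (2026): ``Uniformly Consistent Semi-nonparametric Demand Estimation with Micro-Data,'' arXiv:2607.21323.

\bibitem[H\"ormander(1990)]{Horm} H\"ormander, L. (1990): \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer.

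\bibitem[Kahane(1959)]{Kahane} Kahane, J.-P. (1959): \emph{Lectures on Mean Periodic Functions}, Tata Institute of Fundamental Research.

\bibitem[Levin(1964)]{Levin} Levin, B. Ja. (1964): \emph{Distribution of Zeros of Entire Functions}, American Mathematical Society.

\bibitem[Lewbel(2000)]{Lewbel} Lewbel, A. (2000): ``Semiparametric Qualitative Response Model Estimation with Unknown Heteroscedasticity or Instrumental Variables,'' \emph{Journal of Econometrics}, 97, 145--177.

\bibitem[McFadden(1981)]{McF} McFadden, D. (1981): ``Econometric Models of Probabilistic Choice,'' in \emph{Structural Analysis of Discrete Data with Econometric Applications}, ed. by C. Manski and D. McFadden, MIT Press.

\bibitem[Newey and Powell(2003)]{NP} Newey, W., and J. Powell (2003): ``Instrumental Variable Estimation of Nonparametric Models,'' \emph{Econometrica}, 71, 1565--1578.

\bibitem[Simons(1977)]{Simons} Simons, G. (1977): ``An Unexpected Expectation,'' \emph{Annals of Probability}, 5, 157--158.

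\bibitem[Thorin(1977)]{Thorin} Thorin, O. (1977): ``On the Infinite Divisibility of the Lognormal Distribution,'' \emph{Scandinavian Actuarial Journal}, 1977, 121--148.

\bibitem[Xu et~al.(1995)]{XLTK} Xu, G., H. Liu, L. Tong, and T. Kailath (1995): ``A Least-Squares Approach to Blind Channel Identification,'' \emph{IEEE Transactions on Signal Processing}, 43, 2982--2993.

\end{thebibliography}

\end{document}
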